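# An Approximation Scheme for Intersections of Dynamic Knapsack Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loparic, Marchand and Wolsey introduced dynamic knapsack sets and observed that capacitated lot-sizing with Wagner-Whitin costs is modelled by an intersection of such sets. We consider an arbitrary number of dynamic knapsack sets sharing the same ordered 0-1 variables and capacities, with unrelated right-hand sides. We show that a nonnegative linear function can be minimized over their intersection within a factor $1+\varepsilon$, in time $n^{O(1/\varepsilon)}$ times a polynomial in the input length, where $n$ is the number of 0-1 variables. No bound is placed on the spread of the capacities or costs.

A special case is interval knapsack covering, for which the best ratio known to us was 10. Others are interval knapsack packing, and two-stage stochastic multi-item lot-sizing with joint set-ups, ordered storage costs and scenario-independent capacities. Interval knapsack covering is strongly NP-hard, and under the Exponential Time Hypothesis the exponent $O(1/\varepsilon)$ is best possible up to a constant factor.

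**Keywords:** Dynamic knapsack sets, interval knapsack covering, approximation schemes, capacitated lot-sizing, extended formulations.

## 1 Introduction

Let $N=\{1,\dots,n\}$ and let $a_1,\dots,a_n$ be positive capacities. For each $q$ in a finite index set $Q$ we are given a first period $t_q$, arbitrary right-hand sides $b^q_t$, and the *dynamic knapsack set*

$$X^q=\Big\{(y,\sigma)\in\{0,1\}^n\times R^Q_+:\ \sigma_q+\sum_{j=t_q}^t a_jy_j\ge b^q_t\ \text{ for } t=t_q,\dots,n\Big\}.$$

Our subject is the problem

$$\min\Big\{\sum_{j\in N}c_jy_j+\sum_{q\in Q}h_q\sigma_q:\ (y,\sigma)\in\bigcap_{q\in Q}X^q\Big\},\tag{1}$$

with rational data and $c,h\ge0$. We allow $h_q=\infty$, with $\infty\cdot0=0$, in order to force $\sigma_q=0$.

Loparic, Marchand and Wolsey [13] derived facets for one such set. They proposed studying intersections because the Wagner-Whitin lot-sizing set

$$X^{WW}=\Big\{(y,s)\in\{0,1\}^n\times R^{n+1}_+:\ s_{i-1}+\sum_{j=i}^t a_jy_j\ge\sum_{j=i}^t d_j\ \text{ for } 1\le i\le t\le n\Big\}$$

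is one. In $X^{WW}$ all right-hand sides come from one demand vector. The stock then summarizes the past, and there is a fully polynomial approximation scheme [9]. See [7] for schemes for a single multi-period knapsack. With many items or demand scenarios, a single number no longer summarizes the past.

When every $h_q=\infty$, (1) is the *interval knapsack covering problem*: find a cheapest set of periods that provides a prescribed capacity in each interval. Li [12] isolated this problem in extending the work of Levi, Lodi and Sviridenko [11] on multi-item lot-sizing to varying capacities. He gave a 10-approximation, remarked that dynamic programming handles laminar families of intervals, and left open whether it can be applied to general families. The transposed problems, in which columns are intervals, are unsplittable flow on a path and its covering version [6, 8]. They include interval rows when no row is nested in another, whereas here rows may both nest and cross.

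For $S\subseteq N$ write $a(S)=\sum_{j\in S}a_j$ and $c(S)=\sum_{j\in S}c_j$. Let $g(S)$ be the least value of $\sum_qh_q\sigma_q$ when $y$ is the incidence vector of $S$.

**Theorem 1.1** *For $0<\varepsilon\le1$, a deterministic algorithm running in time $n^{O(1/\varepsilon)}$ times a polynomial in the input length finds $S\subseteq N$ such that*

$$c(S)+g(S)\le c(O)+g(O)+\varepsilon\min\{c(O),\,c(N\setminus O)\}\quad\text{for all }O\subseteq N.$$

Section 2 shows that every solution $O$ has a cheap *reserve* of extra periods, such that on each interval $O$ has a short description with error proportional to the reserve capacity there. Section 3 shows that each interval can then be cut at a period across which only $O(\varepsilon^{-1}\log n)$ bits need to be passed, and this proves the theorem. Section 4 treats lot-sizing, packing and formulations, and Section 5 gives the lower bounds.

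We use a colouring theorem of Asinowski et al. [2], in the way that quasi-uniform samples are used for weighted covering [15]. Replacing capacity profiles by step functions, and spending few bits on each scale, are ideas from work on unsplittable flow [3, 4].

## 2 Reserves and Reference Sets

Intervals $[l,r]$ are sets of consecutive periods, and logarithms are to base 2. We take $n\ge2$, fix an integer $k$ with $1\le k\le n$, and put $H=\lceil\log n\rceil+1$. An interval of the form $[i2^h+1,(i+1)2^h]\subseteq N$ is *dyadic*. Each period lies in at most $H$ dyadic intervals. The maximal dyadic subintervals of an interval are its *blocks*. They partition it, and there are at most $2H$ of them.

The objects constructed below depend on a set $O$ unknown to the algorithm. We call such an object *succinct* if a polynomial-time decoder, the same for all $O$, recovers it from $a,c,k$ and a string of $O(k\log n)$ bits. The decoders are described in the proofs. All implied constants are absolute, and only a bounded number of codes are ever concatenated. Decoding every string therefore gives a list of $n^{O(k)}$ candidates.

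**Definition** A set $Z\subseteq N\setminus O$ is a *reserve* for $O$ if every interval $W$ has a succinct *reference set* $T\subseteq N$ with

$$a((O\triangle T)\cap W)\le105k\;a(Z\cap W).\tag{2}$$

We need Corollary 4.1 of [2]: *a finite set of points in the plane, with distinct coordinates, can be coloured with $m$ colours so that every set $\{(x,x'):x_1\le x\le x_2,\ x'\le x_3\}$ containing at least $3m-2$ of the points contains every colour.*

**Lemma 2.1** *Let $w\in[0,1]^N$ be rational. There is a subset $Z$ of the support of $w$ with $c(Z)\le\frac1k\sum_jc_jw_j$ such that, for every interval $W$, some $\theta\in\{0,a_1,\dots,a_n\}$ satisfies*

$$\sum_{j\in W:\,a_j>\theta}w_j<4k,\qquad\theta\le a(Z\cap W),\qquad\sum_{j\in W}w_j\min\{a_j,\theta\}\le8k\,a(Z\cap W).\tag{3}$$

**Proof.** Let $D$ be the least common denominator of $w$. Represent $j$ by $Dw_j$ points very close to $(j,-a_j)$, and colour the points with $kD$ colours. Give each point the cost of its period, take a cheapest colour, and let $Z$ be the set of periods having a point of that colour. The cost bound follows. Moreover, if the periods with $a_j>x$ in some interval have weight at least $3k$, then one of them is in $Z$.

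Let $w_x$ be the weight of $\{j\in W:a_j>x\}$. Scanning $W$ from the left, we find $\lfloor w_x/4k\rfloor$ disjoint intervals in each of which this set has weight between $3k$ and $4k$. So at least $\lfloor w_x/4k\rfloor$ members of $Z\cap W$ have $a_j>x$.

Let $\theta$ be the least $x\ge0$ with $w_x<4k$. For $0\le x<\theta$ we have $\lfloor w_x/4k\rfloor\ge\max\{1,w_x/8k\}$. Integrating over this range gives the last two inequalities of (3). ∎

**Observation 1** *For every $O$, the set $N\setminus O$ can be partitioned into $k$ reserves.*

Indeed, let $w$ be the incidence vector of $N\setminus O$. Then $D=1$, and (3) holds for each of the $k$ colour classes. Obtain $T$ from $N$ by deleting the fewer than $4k$ periods of $W\setminus O$ with $a_j>\theta$. This set is succinct, and the last inequality of (3) gives (2).

For covering problems the reserve must instead be paid for by $O$.

**Theorem 2.2** *Every $O\subseteq N$ has a reserve $Z$ with $c(Z)\le\frac{21}k\min\{c(O),c(N\setminus O)\}$.*

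**Proof.** By Observation 1 it suffices to achieve $21c(O)/k$. If $O=\emptyset$, take $Z=T=\emptyset$. Otherwise let $c^*=\max_{j\in O}c_j$, which takes $O(\log n)$ bits to specify.

Periods with $c_j>c^*$ are outside $O$, and we leave them out of $Z$ and of every reference set. Periods with $c_j\le c^*/n^2$ are put in every reference set. Those of them outside $O$ form a set $Z_0$ with $c(Z_0)\le c^*/n\le c(O)/k$.

Call the remaining periods *open* if they are in $O$ and *closed* otherwise. Each has a *level* $e(j)=\lfloor\log c_j\rfloor$ and a *class* $s(j)=\lfloor\log a_j\rfloor$. The levels lie in a range of at most $2H$ integers. Let $R_e$ be the set of open periods of level at least $e$, and note that

$$\sum_e2^{e+1}|R_e|\le4c(O).\tag{4}$$

We give weight to closed periods by three rules. In the first two, nothing happens if there is no candidate.

- **(A)** For each level $e$ and each two consecutive members of $R_e$, a closed period of level $e$ with largest capacity between them receives weight 1.
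- **(B)** For each level $e$ and each dyadic interval $I$ meeting $R_e$, a closed period of level $e$ with largest capacity in $I$ receives weight $1/H$.
- **(C)** For each ordered pair of classes $(s,s')$ and each side, left or right, make one pass through the open periods $i$ of class $s$. A closed period $j$ of class $s'$ on that side of $i$ is eligible if $e(j)\le e(i)-3|s-s'|$ and $j$ has not yet been claimed in this pass. Period $i$ claims the $4^{|s-s'|}$ nearest eligible periods, or all of them if there are fewer. Each claimed period receives weight 1.

Let $w_j$ be the total weight received by $j$, truncated at 1. By (4), rules (A) and (B) each contribute at most $4c(O)$ to $\sum_jc_jw_j$. The periods claimed by $i$ cost at most $2\sum_{d\in\mathbb Z}4^{|d|}\cdot2c_i8^{-|d|}=12c_i$. Hence $\sum_jc_jw_j\le20c(O)$.

Let $Z_1$ be given by Lemma 2.1 and put $Z=Z_0\cup Z_1$, so that $c(Z)\le21c(O)/k$. Fix an interval $W$ and its threshold $\theta$. An open or closed period of $W$ is *large* if $a_j>\theta$, and *small* otherwise.

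**Claim 1.** *The set $T_1$ of large open periods is succinct.*

Fewer than $4k$ large periods have $w_j=1$, and they are closed. Deleting them cuts $W$ into at most $4k$ intervals. Consider one of these, $V$, and a level $e$. If $R_e\cap V=\emptyset$, no period of level $e$ in $V$ is open. Otherwise let $p_e$ and $q_e$ be the first and last members of $R_e\cap V$. No large closed period of level $e$ lies between them, since (A) would then have given weight 1 to a large period of $V$.

Start from the block of $V$ containing $p_e$. While the current interval contains a large closed period of level $e$, replace it by its half containing $p_e$. This stops because $p_e$ is open. Let $p'_e$ be the first period of the final interval. Do the same for $q_e$, and let $q'_e$ be the last period of its final interval. A large period of level $e$ in $V$ is then open exactly when it lies in $[p'_e,q'_e]$.

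Each halving step occurs at a pair $(e,I)$ for which (B) gave weight $1/H$ to a large period of $V$. The weights of these periods were not truncated, and each pair is used at most twice. By (3) there are at most $8kH$ steps, summed over all $V$ and $e$.

To encode $T_1$, first give $c^*$, $W$, $\theta$ and the deleted periods. For each $V$, give the last level with $R_e\cap V\ne\emptyset$, and the blocks containing $p_e$ and $q_e$ for all $e$. Both sequences of blocks are monotone in $e$, so they take $O(H)$ bits when their differences are written in unary. Finally give the halving decisions. These form $O(kH)$ words of total length at most $8kH$, and take $O(kH)$ bits with separators. This proves Claim 1.

**Claim 2.** *There is a succinct set $T_2$ of small periods whose symmetric difference with the set of small open periods has capacity at most $\theta+13\sum_{j\in W}w_j\min\{a_j,\theta\}$.*

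We may assume $\theta>0$. The small periods with $a_j\le\theta/n$ have total capacity at most $\theta$, and we leave them out of $T_2$. Let $K$ consist of the other small periods. Call an open $i\in K$ *exceptional* if some closed $j\in K$ satisfies

$$w_j<1\quad\text{and}\quad e(j)\le e(i)-3|s(i)-s(j)|.\tag{5}$$

Put

$$\chi(s)=\max\{e(i)-3|s(i)-s|:\ i\in K\text{ open and not exceptional}\}$$

and $T_2=\{j\in K:e(j)\le\chi(s(j))\}$, with $T_2=\emptyset$ if there is no such $i$. Only the $O(H)$ classes from $\lfloor\log(\theta/n)\rfloor$ to $\lfloor\log\theta\rfloor$ matter. On this range the maximum of $\chi$ is a level, and consecutive values differ by at most 3. So $T_2$ is succinct.

By construction, every closed $j\in T_2$ has $w_j=1$, and every open period of $K\setminus T_2$ is exceptional. It remains to bound the capacity of the exceptional periods.

Let $i,j$ satisfy (5) and put $d=s(i)-s(j)$. Since $j$ was never claimed, $i$ claimed $4^{|d|}$ periods of class $s(j)$ between $i$ and $j$. These lie in $W$ and have weight 1. Share $a_i$ equally among them. Each such period $j'$ receives at most

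$$2^{s(j)+|d|+1}4^{-|d|}\le2^{1-|d|}\min\{a_{j'},\theta\}.$$

For each $d$, a period is claimed at most twice. Thus $j'$ receives at most $12\min\{a_{j'},\theta\}$ in all, which proves Claim 2.

Take $T=T_1\cup T_2\cup\{j:c_j\le c^*/n^2\}$. The two claims and (3) give

$$a((O\triangle T)\cap W)\le a(Z_0\cap W)+(1+104k)\,a(Z_1\cap W)\le105k\,a(Z\cap W).\qquad∎$$

## 3 The Approximation Scheme

### 3.1 Cutting an Interval

Fix $O$ and a reserve $Z$. For an interval $I$, possibly empty, write

$$o(I)=a(O\cap I),\qquad z(I)=a(Z\cap I),\qquad v(I)=o(I)+z(I).$$

We abbreviate $o([l,r])$ to $o[l,r]$, and similarly for $z$ and $v$.

Let $W$ be an interval with $\zeta=z(W)>0$ and reference set $T$. For $I\subseteq W$ let $\mu(I)$ be the capacity of $((O\triangle T)\cup Z)\cap I$. By (2), $\mu(W)\le106k\zeta$.

A *tolerance* on $[l,r]\subseteq W$ is a nondecreasing sequence $\tau_l,\dots,\tau_r$ with values in $[\zeta/(192n),\zeta]$. A dyadic $I\subseteq[l,r]$ is *heavy* if $\mu(I)>\tau_{\min I}$. The *load* of $\tau$ is the number of heavy intervals, where each heavy singleton is counted $H$ times.

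**Lemma 3.1** *If $\tau$ has load at most $10^5kH$ and $0\le\xi\le1$, there is a succinct vector $f$ with*

$$\big|f_t-o[l,t]-\xi z[l,t]\big|\le2\tau_t\quad\text{for }t\in[l,r].$$

The proof is in the Appendix. The same statement holds with left and right interchanged.

The next result supplies estimates on both sides of a cut. The nearer one is to the cut, the less reserve is available and the more accurate the estimates must be.

**Proposition 3.2** *Let $W=[l,r]$ be nonempty and $\zeta=z(W)$. There are a pivot $p\in W$ and succinct vectors $\lambda^+,\lambda^-$ such that $z[l,p]\ge\zeta/3$, $z[p,r]\ge\zeta/3$, and*

$$\begin{aligned}
o[p+1,t]-\tfrac12z[p,p]&\le\lambda^+_t\le o[p+1,t]+\tfrac12z[p+1,t]&&\text{for }p<t\le r,\\
o[t,p-1]-\tfrac12z[p,p]&\le\lambda^-_t\le o[t,p-1]+\tfrac12z[t,p-1]&&\text{for }l\le t<p.
\end{aligned}\tag{6}$$

**Proof.** If $\zeta=0$, then $O\cap W=T\cap W$ is succinct, and we take any $p$ with the exact sums.

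Otherwise choose $p\in Z\cap W$ at random with probability $a_p/\zeta$. Equivalently, lay these capacities end to end and pick a uniform point. If the point is in the middle third, both balance conditions hold, so they hold with probability at least $1/3$. The probability that $a_p<\zeta/(12n)$ is at most $1/12$.

Put $\tau_t=z[p,t]/8$ for $t>p$, and symmetrically for $t<p$. A fixed dyadic $I\subseteq W$ is heavy on the right of $p$ only if $p<\min I$ and $z[p,\min I]<8\mu(I)$. Looking at the leftmost such $p$ shows that this has probability at most $8\mu(I)/\zeta$. The same holds on the left. The expected sum of the two loads is therefore at most

$$16\cdot2H\mu(W)/\zeta\le3392kH.$$

By Markov's inequality the sum exceeds $10^5kH$ with probability less than $1/6$.

Since $1/3>1/12+1/6$, some balanced $p$ has $a_p\ge\zeta/(12n)$ and both loads at most $10^5kH$. For this $p$ both sequences are tolerances. Lemma 3.1 with $\xi=1/4$ gives $f$ with

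$$\big|f_t-o[p+1,t]-\tfrac14z[p+1,t]\big|\le\tfrac14a_p+\tfrac14z[p+1,t].$$

Take $\lambda^+_t=f_t-a_p/4$, and obtain $\lambda^-$ symmetrically. ∎

We also need a uniform estimate, with a much more accurate total. Put $\eta=1/(72n)$.

**Proposition 3.3** *For every nonempty $W=[l,r]$, with $\zeta=z(W)$, there is a succinct vector $\gamma^W$ such that*

$$\begin{aligned}
v[l,t]-\zeta/6&\le\gamma^W_t\le v[l,t]-\zeta/8\qquad\text{for }l\le t<r,\\
v(W)-|W|\eta\zeta&\le\gamma^W_r\le v(W)-(|W|-1)\eta\zeta.
\end{aligned}\tag{7}$$

**Proof.** If $\zeta=0$, take the exact sums. Otherwise choose $i$ with $a_i\le\zeta\le na_i$.

For the constant tolerance $\zeta/192$, at most $192\cdot106k$ dyadic intervals of each length are heavy, so the load is below $10^5kH$. Lemma 3.1 with $\xi=1$ estimates each $v[l,t]$ within $\zeta/96$. Subtracting a multiple of $a_i/96$ lying in $[13\zeta/96,15\zeta/96]$ gives the first line.

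For $\gamma^W_r$ take $a(T\cap W)$ plus a suitable integer multiple of $\eta a_i$. This is possible because the permitted range has length $\eta\zeta\ge\eta a_i$. Since $|v(W)-a(T\cap W)|\le106k\zeta$, both integer multipliers have absolute value $n^{O(1)}$. ∎

### 3.2 Trees of Profiles

A *state* $(W,\alpha,\beta)$ consists of an interval $W=[l,r]$ and two vectors indexed by $W$, called its *profile*. A set $S\subseteq W$ *meets* the state if

$$a(S\cap[l,t])\ge\alpha_t\quad\text{and}\quad a(S\cap[t,r])\ge\beta_t\qquad\text{for }t\in W.$$

There is one state with $W$ empty.

A *split* of a nonempty state consists of a period $p\in W$, a value $y_p\in\{0,1\}$, and child states $(W',\alpha',\beta')$ and $(W'',\alpha'',\beta'')$ on $W'=[l,p-1]$ and $W''=[p+1,r]$, such that

$$\begin{aligned}
\alpha_t&\le\alpha'_t\quad(t<p),&\qquad\alpha_t&\le\alpha'_{p-1}+a_py_p+\alpha''_t\quad(t\ge p),\\
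\beta_t&\le\beta''_t\quad(t>p),&\qquad\beta_t&\le\beta'_t+a_py_p+\beta''_{p+1}\quad(t\le p).
\end{aligned}\tag{8}$$

Entries referring to empty sums are zero. The *guarantee* of the split is the array

$$u_{ij}=\beta'_i+a_py_p+\alpha''_j\qquad(l\le i\le p\le j\le r).$$

The definitions immediately give the following.

**Observation 2** *Suppose $S'$ and $S''$ meet the child states. Let $S$ be their union, with $p$ added if $y_p=1$. Then $S$ meets $(W,\alpha,\beta)$, and $a(S\cap[i,j])\ge u_{ij}$ for $l\le i\le p\le j\le r$.*

A *tree* is obtained from a state on $N$ by splitting repeatedly until all intervals are empty. Each period is the pivot of exactly one split, and the tree *selects* the set $\{p:y_p=1\}$.

**Theorem 3.4** *If $Z$ is a reserve for $O$, there is a tree of succinct states that selects $O\cup Z$ and in which every guarantee satisfies $u_{ij}\ge o[i,j]$.*

**Proof.** Divide $N$ recursively at the pivots of Proposition 3.2, and put $y_p=1$ exactly for $p\in O\cup Z$.

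Let $W=[l,r]$ be a nonempty interval that occurs. If $l>1$, then $l-1$ is the pivot of an ancestor of $W$. Let $\lambda^W$ be the restriction to $W$ of that ancestor's $\lambda^+$, and put $\alpha=\max\{\gamma^W,\lambda^W\}$ componentwise. If $l=1$, put $\alpha=\gamma^W$. Define $\beta$ symmetrically. Each state is built from at most four succinct vectors, so it is succinct.

By symmetry it suffices to check the first line of (8). Denote its right-hand sides by $\hat\alpha_t$, and let $\zeta=z(W)$. Balance gives $z(W'),z(W'')\le2\zeta/3$. By (7), each entry of $\alpha'$ and $\alpha''$ falls short of the corresponding $v$-sum by at most $\zeta/9$. Their last entries fall short by at most $|W'|\eta\zeta$ and $|W''|\eta\zeta$ respectively. Hence

$$\hat\alpha_t\ge v[l,t]-\frac\zeta9-\frac\zeta{72}=v[l,t]-\frac\zeta8\quad(t\in W),\qquad\hat\alpha_r\ge v(W)-(|W|-1)\eta\zeta.$$

Thus $\hat\alpha\ge\gamma^W$.

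Now suppose $l>1$. For $t<p$ we have $\hat\alpha_t\ge\lambda^{W'}_t=\lambda^W_t$, because $W'$ and $W$ begin at the same period. For $t\ge p$, (6) and balance give

$$\lambda^W_t\le v[l,t]-\tfrac12z[l,t]\le v[l,t]-\zeta/6\le\hat\alpha_t.$$

This proves (8).

Finally, let $\lambda^\pm$ belong to the pivot $p$ of $W$. Then $\beta'\ge\lambda^-$, $\alpha''\ge\lambda^+$ and $a_py_p=o[p,p]+z[p,p]$. The lower bounds in (6) give $u_{ij}\ge o[i,j]$, including when $i=p$ or $j=p$. ∎

### 3.3 The Dynamic Program

For $W=[l,r]$, let $g_W(S)$ be defined like $g(S)$, but using only the sets with $t_q\in W$ and only their rows $t\le r$. It depends only on $S\cap W$, and we have $g_N=g$ and $g_\emptyset=0$. Put $b^q_{t_q-1}=0$. For a split at $p$ and $l\le t_q\le p$ define

$$\phi^q(u)=\Big(\max_{p\le j\le r}\ \min_{t_q\le i\le p}\big(b^q_j-b^q_{i-1}-u_{ij}\big)\Big)^+.$$

Put $\phi^q=0$ for all other $q$, and $\phi=\sum_qh_q\phi^q$. These functions are nonincreasing in $u$.

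**Observation 3** *If $u_{ij}=a(S\cap[i,j])$, then $g_W(S)=g_{W'}(S)+g_{W''}(S)+\phi(u)$. The identity also holds for each $\sigma_q$ separately.*

**Proof.** A set with $p<t_q\le r$ contributes equally to $g_W$ and $g_{W''}$. For $l\le t_q\le p$, put $\Delta_t=b^q_t-a(S\cap[t_q,t])$, so that $\Delta_{t_q-1}=0$. The least $\sigma_q$ for $W$ is

$$\max_{t_q-1\le t\le r}\Delta_t=\max_{t_q\le i\le p}\Delta_{i-1}+\Big(\max_{p\le j\le r}\ \min_{t_q\le i\le p}(\Delta_j-\Delta_{i-1})\Big)^+.$$

The first term is the least $\sigma_q$ for $W'$, or zero if $t_q=p$. The second is $\phi^q(u)$. ∎

**Proof of Theorem 1.1.** Let $k=\lceil21/\varepsilon\rceil$. If $k>n$, enumerate the fewer than $2^k$ subsets of $N$. Otherwise list the $n^{O(k)}$ candidate states. Give the empty state value zero, and compute in order of increasing $|W|$

$$F(W,\alpha,\beta)=\min\big\{c_py_p+\phi(u)+F(W',\alpha',\beta')+F(W'',\alpha'',\beta'')\big\},$$

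where the minimum is over all splits into listed states. This takes the stated time.

By induction, using Observations 2 and 3 and the monotonicity of $\phi$, each finite value yields a set $S$ that meets its state and satisfies $c(S)+g_W(S)\le F(W,\alpha,\beta)$. Return the set from a state on $N$ of least value, or return $N$ if all these values are infinite.

Given $O$, take $Z$ from Theorem 2.2 and the tree from Theorem 3.4. At each split, $\phi(u)$ is at most its value on the capacities of $O$. By Observation 3 the latter values sum to $g(O)$. The root therefore has value at most $c(O)+c(Z)+g(O)$, and $c(Z)\le\varepsilon\min\{c(O),c(N\setminus O)\}$. ∎

## 4 Consequences for Knapsacks and Lot-Sizing

### 4.1 Interval Covering and Packing

**Corollary 4.1** *Let $a>0$, $c\ge0$ and $b\ge0$, and let $\mathcal I$ be any family of intervals. Each of the problems*

$$\min\{c(S):a(S\cap I)\ge b_I\text{ for }I\in\mathcal I\},\qquad\max\{c(S):a(S\cap I)\le b_I\text{ for }I\in\mathcal I\}$$

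*has a polynomial-time approximation scheme with the running time of Theorem 1.1.*

**Proof.** For covering, group the intervals by their first period, give absent rows right-hand side zero, and put $h_q=\infty$. For packing, pass to complements, which gives a covering problem. If $S^*$ is an optimal packing, Theorem 1.1 with $O=N\setminus S^*$ bounds the loss by $\varepsilon c(S^*)$. ∎

### 4.2 Lot-Sizing with Many Items and Scenarios

A set-up in period $t$ costs $c_t\ge0$ and allows up to $a_t$ units of any mix of $m$ items to be produced. The set-ups are chosen first. One of a finite list of scenarios, with given probabilities, is then revealed, and production is planned to meet its demands without backlogging or initial stock.

A scenario specifies demands $d^i_t\ge0$ and storage costs that are *ordered*: after renumbering the items, $h^1_t\ge\dots\ge h^m_t\ge0$ for all $t$. Nonnegative storage costs are automatically ordered if there is one item, or if they are constant over time. The objective is set-up cost plus expected storage cost. This is the form that Wagner-Whitin costs take once the production variables are eliminated [13].

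**Corollary 4.2** *With ordered storage costs and scenario-independent capacities, this problem has a polynomial-time approximation scheme, the numbers of periods, items and scenarios all being part of the input.*

**Proof.** We use the aggregation of Anily, Tzur and Wolsey [1], who solve the deterministic problem with constant capacity by linear programming. Fix $y$ and a scenario. Let $D^i_t$ and $\Sigma^i_t$ be the total demand and stock of items $1,\dots,i$. With $h^{m+1}=0$, the storage cost is $\sum_{i,t}(h^i_t-h^{i+1}_t)\Sigma^i_t$, which has nonnegative coefficients. Every plan satisfies

$$\Sigma^i_{l-1}+\sum_{j=l}^ta_jy_j\ge\sum_{j=l}^tD^i_j\qquad(l\le t\le n).$$

The least nonnegative solution is given by $\Sigma^i_n=0$ and $\Sigma^i_{t-1}=(\Sigma^i_t+D^i_t-a_ty_t)^+$. The corresponding aggregate production is $\min\{\Sigma^i_t+D^i_t,a_ty_t\}$. Both quantities are nondecreasing in $i$, so their differences give a feasible plan whenever all $\Sigma^i_0=0$.

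The problem is therefore an instance of (1), with one set for each scenario, item and period, and infinite cost on initial stocks. ∎

### 4.3 An Extended Formulation

Bienstock [5] gave approximate formulations of polynomial size for one packing knapsack. There is a counterpart for $P=\operatorname{conv}(\bigcap_qX^q)$.

**Proposition 4.3** *For every integer $k$ with $1\le k\le n$ there is a polyhedron $P'$, with an extended formulation having $n^{O(k)}+O(|Q|)$ variables and constraints, such that*

$$\{(y+\tfrac1k(\mathbf 1-y),\sigma):(y,\sigma)\in P\}\subseteq P'\subseteq P.$$

**Proof.** List the states using any fixed $c$, and introduce a nonnegative variable for each split. Require the splits of states on $N$ to have total value 1. For every other nonempty state, require its splits to have the same total value as the splits having it as a child.

Every tree gives a solution of this system. Conversely, every solution is the mean of a random tree, obtained by choosing splits from the top down in proportion to their values. This is the construction of [14].

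Let $y_p$ be the total value of the splits selecting $p$. Require $\sigma_q$ to be at least the sum of the split variables weighted by $\phi^q(u)$, and let $P'$ be the projection onto $(y,\sigma)$. Observations 2 and 3 give $P'\subseteq P$.

For the other inclusion it suffices to take $(y,\sigma)\in\bigcap_qX^q$, with $y$ the incidence vector of $O$. Average the trees that Theorem 3.4 provides for the $k$ reserves of Observation 1. ∎

After complementing and setting $\sigma=0$, this approximates every interval packing polytope within a factor $1-1/k$, independently of the objective.

## 5 Lower Bounds

With equal capacities, interval knapsack covering is solvable in polynomial time, since interval matrices are totally unimodular. Two capacities already make it hard.

**Proposition 5.1** *Interval knapsack covering is strongly NP-hard, even if all $a_j\in\{1,3\}$.*

**Proof.** We reduce from 3-colouring. List the edges as $v_1v_2,v_3v_4,\dots,v_{2m-1}v_{2m}$, with vertices repeated. Form $2m+1$ consecutive segments. An odd segment has four periods of capacity 1, and an even segment has two periods, of capacities 1 and 3.

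Write the capacity selected in the first $i$ segments as $2i+x_i$, with $x_0=0$. The possible values of $x_i-x_{i-1}$ are $-2,\dots,2$ for odd $i$, and the same values except 0 for even $i$. The graph is thus 3-colourable exactly when some selection satisfies

$$x_{2m+1}=0,\qquad x_i=x_j\text{ whenever }v_i=v_j,\qquad0\le x_i\le2.$$

The equations have the form $a(S\cap I)=b_I$ for a family $\mathcal E$ of intervals. Given the first equation, the bounds are covering constraints on prefixes and suffixes.

Relax the equations to covering constraints and put $c_j=a_j|\{I\in\mathcal E:j\in I\}|$. A feasible set has cost at most $\sum_{I\in\mathcal E}b_I$ exactly when all the equations hold. ∎

The Exponential Time Hypothesis, the sparsification lemma [10] and the standard reduction from 3-SAT give a constant $\delta>0$ such that Subset Sum on $\nu$ nonnegative integers of $O(\nu)$ bits cannot be solved in time $O(2^{\delta\nu})$.

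**Theorem 5.2** *Under the Exponential Time Hypothesis there is $\delta'>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm approximates interval knapsack covering within $1+\varepsilon$ in time $O(L^{\delta'/\varepsilon})$, where $L$ is the input length. This holds even for unit costs.*

**Proof.** Take a Subset Sum instance with total $G$ and target $b\le G$. Let $\kappa=\lfloor1/(3\varepsilon)\rfloor$, and split the numbers into $\kappa$ equal groups, padding with zeros. List the $m=2^{\lceil\nu/\kappa\rceil}$ subset sums of group $i$ as $x_{i1}\ge\dots\ge x_{im}$.

Put $\Lambda=2G+1$ and form $2\kappa$ segments of $m$ periods each. For $i\le\kappa$, period $p$ of segment $i$ has capacity $\Lambda+x_{ip}$, and period $p$ of segment $\kappa+i$ has capacity $\Lambda-x_{ip}$. Require capacity

- at least 1 in each segment;
- at least $\kappa\Lambda-G$ in each interval of length $\kappa m$;
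- at least $\kappa\Lambda+b$ in the first half and $\kappa\Lambda-b$ in the second half.

If $\sum_ix_{ip_i}=b$, select position $p_i$ in segments $i$ and $\kappa+i$. Every interval of length $\kappa m$ then contains exactly $\kappa$ selected periods, and the selection is feasible with cost $2\kappa$.

Conversely, a feasible selection of cost at most $2\kappa$ has exactly one position $p_i$ in each segment. Suppose $p_{\kappa+i}>p_i$. Then the $\kappa m$ periods following position $p_i$ of segment $i$ contain only $\kappa-1$ selected periods. Their capacity is at most $(\kappa-1)\Lambda+G<\kappa\Lambda-G$, a contradiction. So $p_{\kappa+i}\le p_i$ for all $i$, and

$$b\le\sum_ix_{ip_i}\le\sum_ix_{ip_{\kappa+i}}\le b.$$

Since $(1+\varepsilon)2\kappa<2\kappa+1$, the approximation algorithm decides the instance. For small $\varepsilon$ we have $L\le2^{4\varepsilon\nu}\nu^{O(1)}$, so $\delta'=\delta/5$ gives a contradiction. ∎

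## 6 Conclusions

Problem (1) has an approximation scheme whose exponent is of the right order under the Exponential Time Hypothesis. The constants in that exponent are large, and we do not propose the algorithm for computation.

Sections 2, 3.1 and 3.2 never use the right-hand sides, so the method applies to any cost function with an efficiently computable decomposition as in Observation 3, with $\phi$ nonincreasing. Our results do not cover the multi-item model of [11, 12] with unordered storage costs, nor backlogging or speculative production costs. It would also be interesting to know how much of the integrality gap of (1) is closed by the facets of the individual sets found in [13].

## References

[1] S. Anily, M. Tzur and L.A. Wolsey, Multi-item lot-sizing with joint set-up costs, *Mathematical Programming* **119**, 79-94 (2009).

[2] A. Asinowski, J. Cardinal, N. Cohen, S. Collette, T. Hackl, M. Hoffmann, K. Knauer, S. Langerman, M. Lasoń, P. Micek, G. Rote and T. Ueckerdt, Coloring hypergraphs induced by dynamic point sets and bottomless rectangles, arXiv:1302.2426 (2013).

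[3] N. Bansal, A. Chakrabarti, A. Epstein and B. Schieber, A quasi-PTAS for unsplittable flow on line graphs, *Proceedings of STOC* (2006).

[4] J. Batra, N. Garg, A. Kumar, T. Mömke and A. Wiese, New approximation schemes for unsplittable flow on a path, *Proceedings of SODA* (2015).

[5] D. Bienstock, Approximate formulations for 0-1 knapsack sets, *Operations Research Letters* **36**, 317-320 (2008).

[6] D. Chakrabarty, E. Grant and J. Könemann, On column-restricted and priority covering integer programs, *Proceedings of IPCO* (2010), arXiv:1003.1507.

[7] Z. Gao, J.R. Birge and V. Gupta, Approximation schemes for multiperiod binary knapsack problems, arXiv:2104.00034 (2021).

[8] F. Grandoni, T. Mömke and A. Wiese, A PTAS for unsplittable flow on a path, *Proceedings of STOC* (2022).

[9] C.P.M. van Hoesel and A.P.M. Wagelmans, Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems, *Mathematics of Operations Research* **26**, 339-357 (2001).

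[10] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences* **63**, 512-530 (2001).

[11] R. Levi, A. Lodi and M. Sviridenko, Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities, *Mathematics of Operations Research* **33**, 461-474 (2008).

[12] S. Li, Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities, *Proceedings of SODA* (2017), arXiv:1610.02056.

[13] M. Loparic, H. Marchand and L.A. Wolsey, Dynamic knapsack sets and capacitated lot-sizing, CORE Discussion Paper 2000/47; *Mathematical Programming* **95**, 53-69 (2003).

[14] R.K. Martin, R.L. Rardin and B.A. Campbell, Polyhedral characterization of discrete dynamic programming, *Operations Research* **38**, 127-138 (1990).

[15] K. Varadarajan, Weighted geometric set cover via quasi-uniform sampling, *Proceedings of STOC*, 641-648 (2010).

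## Appendix

**Proof of Lemma 3.1.** Put

$$\delta_t=o[l,t]+\xi z[l,t]-a(T\cap[l,t]),\qquad\delta_{l-1}=0.$$

Then $|\delta_t-\delta_{t-1}|\le\mu(\{t\})$. Starting from the blocks of $[l,r]$, halve heavy intervals until every piece is a singleton or is not heavy. The load bound shows that there are $O(kH)$ pieces, of which $O(k)$ are heavy singletons.

For a piece $I$, let $\rho_I$ be the largest integer power of 2 not exceeding $\tau_{\min I}$. Let $\tilde\delta_I$ be a multiple of $\rho_I$ nearest to $\delta_{\min I}$, and put

$$f_t=a(T\cap[l,t])+\tilde\delta_I\qquad\text{for }t\in I.$$

For both kinds of piece we have $|\delta_t-\delta_{\min I}|\le\tau_{\min I}$. Hence $|\delta_t-\tilde\delta_I|\le2\tau_t$, as required.

It remains to encode $f$. The set $T$ is succinct. The interval $[l,r]$, its partition, and a flag for each heavy singleton take $O(kH)$ bits.

Next give an index $i$ with $a_i\le\zeta\le na_i$. This confines the exponents of the $\rho_I$ to a known range of $O(H)$ integers. They are nondecreasing from left to right, so they take $O(kH)$ bits when their differences are written in unary.

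Finally, encode the values $\tilde\delta_I$ from left to right. For a heavy singleton we have $|\delta_{\min I}|\le106k\zeta$ and $\rho_I\ge\zeta/(384n)$, so the integer $\tilde\delta_I/\rho_I$ takes $O(H)$ bits. For any other piece $I$, let $t=\min I$ and let $\tilde\delta$ be the preceding value, or zero if $I$ is the first piece. Then

$$|\tilde\delta_I-\tilde\delta|\le\tfrac12\rho_I+\mu(\{t\})+|\delta_{t-1}-\tilde\delta|\le\tfrac12\rho_I+3\tau_t<7\rho_I.$$

This leaves a bounded number of multiples of $\rho_I$, so $O(1)$ bits suffice. The whole code has $O(kH)=O(k\log n)$ bits. ∎
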